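# On the Consistency of Threshold Models in Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most ordinal regression methods fit a single real-valued score together with thresholds shared by all inputs. Their Fisher consistency has been established for a relaxed model with one free function per threshold. For the shared model it is known only under restrictive assumptions on the data. We analyze the shared model for arbitrary distributions, with the absolute error as target and $k\ge3$ classes. Among cumulative link models, exactly one is consistent up to scale: the one with the Laplace link. The proportional odds model is inconsistent, but its risk never exceeds $2\sqrt2$ times the Bayes risk, whatever the distribution and the number of classes, and this constant is optimal. More generally, we determine the optimal constant for every symmetric log-concave link. For the probit and complementary log-log links no finite constant exists, even with three classes. The usual all threshold and immediate threshold surrogates, which include support vector ordinal regression, can exceed the Bayes risk by a factor of order $k$. The positive results for the Laplace and logistic links come with excess risk bounds.

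## 1. Introduction

Disease stages, credit ratings and survey answers are labels that come with an order and without a unit of measurement. The standard way to predict them is a *threshold model*. A score $g(x)$ places each input on the real line, and thresholds $\theta_1\le\dots\le\theta_{k-1}$ cut the line into $k$ classes. The thresholds are learned with the score, so the spacing of the classes need not be known in advance. Proportional odds regression (McCullagh, 1980), support vector ordinal regression (Chu and Keerthi, 2005), ORBoost (Lin and Li, 2006) and CORAL networks (Cao et al., 2020) all have this form.

These methods minimize a surrogate loss, and one would like the minimizer to be an optimal predictor. Pedregosa, Bach and Gramfort (2017) showed that it is, provided the $k-1$ functions $\theta_i-g(x)$ are replaced by free, ordered functions of $x$. The risk can then be minimized separately at each input. Shared thresholds couple the inputs, and the argument breaks down. For that case they proved consistency of two surrogates when the data follow the proportional odds model exactly, and left the general question open.

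We answer this question for the three families of surrogates they considered for threshold models, and we measure how far the inconsistent ones can be from optimal. Surrogates that are equally good in the relaxed model turn out to behave very differently.

**Notation.** We write $\mathcal S$ for the set of non-decreasing vectors in $\mathbb R^{k-1}$, $\mathbf 1$ for the vector of ones, and $[\![\cdot]\!]$ for the indicator of a statement. We use the conventions $\theta_0=-\infty$, $\theta_k=+\infty$, $\operatorname{sgn}0=-1$ and $0\cdot\infty=0$.

### 1.1 Problem setting

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{1,\dots,k\}$, where $\mathcal X$ is an infinite measurable space whose points are measurable. The class of threshold decision functions is
$$\mathcal F=\{f:\ f(x)=\theta-g(x)\mathbf 1,\ \ \theta\in\mathcal S,\ \ g:\mathcal X\to\mathbb R\text{ measurable}\}.$$
A vector $\alpha\in\mathcal S$ predicts the label $\operatorname{pred}(\alpha)=1+\sum_i[\![\alpha_i<0]\!]$. Given a surrogate $\psi$, the risk and the surrogate risk are
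$$\mathcal L(f)=\mathbb E\,|Y-\operatorname{pred}(f(X))|,\qquad \mathcal A(f)=\mathbb E\,\psi(Y,f(X)).$$
The surrogate excess risk is $\mathcal E(f)=\mathcal A(f)-\inf_{\mathcal F}\mathcal A$, and we call $f\in\mathcal F$ a *minimizer* if $\mathcal E(f)=0$.

Every measurable predictor is realized by some $f\in\mathcal F$. Hence $\inf_{\mathcal F}\mathcal L$ equals the Bayes risk $\mathcal L^*$, and any suboptimality of a minimizer is caused by the surrogate.

**Definition 1.** The *ratio* $R_k(\psi)$ is the smallest $C\ge1$ such that $\mathcal L(f)\le C\mathcal L^*$ for every $P$ and every minimizer $f$. It is infinite if there is no such $C$. The surrogate is *$\mathcal F$-consistent* if $R_k(\psi)=1$.

This notion of $\mathcal F$-consistency is that of Pedregosa et al. (2017, Section 4), who took it from Shi et al. (2015).

### 1.2 Threshold errors and conditional risk

Let $u_j(x)=P(Y\le j\mid X=x)$, and let $m(x)$ be the smallest conditional median of $Y$. The error at the $j$-th threshold is
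$$e_j(f)=P\big([\![g(X)>\theta_j]\!]\ne[\![Y>j]\!]\big).$$
The rule $[\![m(X)>j]\!]$ attains the smallest possible error $e_j^*=\mathbb E\min\{u_j(X),1-u_j(X)\}$, and
$$\mathcal L(f)=\sum_{j=1}^{k-1}e_j(f),\qquad \mathcal L^*=\sum_{j=1}^{k-1}e_j^*.\tag{1}$$
Our upper bounds for cumulative link models hold for each $j$ separately. They therefore apply to the absolute error under every increasing renumbering of the classes, which only reweights the terms of (1).

For a probability vector $p$, the conditional surrogate risk is $A(\alpha,p)=\sum_yp_y\psi(y,\alpha)$. The next lemma says that a frequent input determines the thresholds, after which a rare input can only choose its score.

**Lemma 2.** *Let each $\psi(y,\cdot):\mathcal S\to[0,\infty]$ be continuous. Suppose that $A(\cdot,p)$ and $A(\cdot,p')$ have compact sublevel sets, that $A(\cdot,p)$ has a unique minimizer $\alpha$, and that $A(\alpha,p')<\infty$. Give mass $1-\varepsilon$ to a point $x_0$ with conditional law $p$, and mass $\varepsilon$ to a point $x_1$ with conditional law $p'$.*

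*Then minimizers $f_\varepsilon$ exist. For any choice of them, as $\varepsilon\to0$ we have $f_\varepsilon(x_0)\to\alpha$, the difference $t_\varepsilon=g_\varepsilon(x_1)-g_\varepsilon(x_0)$ stays bounded, and its limit points minimize $t\mapsto A(\alpha-t\mathbf 1,p')$.*

**Proof.** Existence follows from compactness. Comparison with the constant function $\alpha$ gives
$$(1-\varepsilon)\big(A(f_\varepsilon(x_0),p)-A(\alpha,p)\big)\le\varepsilon A(\alpha,p'),$$
so $f_\varepsilon(x_0)\to\alpha$. For every $t$ we have $A(f_\varepsilon(x_0)-t_\varepsilon\mathbf 1,p')\le A(f_\varepsilon(x_0)-t\mathbf 1,p')$. Taking $t=0$ bounds $t_\varepsilon$, and passing to the limit gives the last claim. ∎

### 1.3 Summary of main results

- In Section 3.2 we prove that **the Laplace link is the only $\mathcal F$-consistent link**, and we give an excess risk bound for it. Links of any other shape can put the scores in the wrong order, so retuning the thresholds does not repair them.
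- In Section 3.3 we **determine the ratio of log-concave links**. It is bounded uniformly in $k$ if the log-density is Lipschitz, and is infinite otherwise. For symmetric links we give the exact value of $\sup_kR_k$.
- In Section 3.4 we show that this value is **$2\sqrt2$ for proportional odds**, again with an excess risk bound.
- In Section 4 we show that **the all threshold and immediate threshold surrogates are inconsistent**, and that their usual instances lose a factor of at least order $k$.

All our counterexamples have finite support, so they also apply to linear scores on indicator features. The positive results compare $\mathcal A(f)$ with its infimum over all scores. For a restricted class of scores, the approximation error is part of $\mathcal E(f)$. Some such term is needed for linear scores already when $k=2$ (Ben-David et al., 2012).

### 1.4 Related work

Besides Pedregosa et al. (2017), the closest works are Yamasaki (2023) and Yamasaki and Tanaka (2024). They prove Bayes optimality of several threshold methods under matching likelihood models. They also point out that such methods generally miss the Bayes risk, and study the gap through special cases and experiments. Lin and Li (2006) and Agarwal (2008) give generalization bounds, which do not compare the surrogate minimizer with the Bayes predictor. We know of no earlier characterization of the consistent links, and of no distribution-free bound on the ratio of proportional odds.

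With thresholds fixed in advance, the problem is again pointwise. Consistent one-dimensional surrogates, such as least absolute deviation, are then well understood (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2020; Khurana et al., 2025).

For a response observed on a known numerical scale, Gourieroux et al. (1984) characterized the likelihoods that estimate a conditional mean under misspecification. Komunjer (2005) did the same for quantiles, where Laplace-type densities appear. Theorem 5 is an analogue in which only the class is observed and the scale is learned. Laplace latent errors have been used as a modeling assumption for ordinal data, for example by Rahman (2016). The form of our bound for proportional odds recalls the factor 2 of Cover and Hart (1967) for the nearest neighbor rule.

## 2. Threshold models

**Cumulative link (CL).** A *link* is a distribution function $\sigma$ with a continuous positive density $\sigma'=e^{-\rho}$. The CL surrogate is the negative log-likelihood
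$$\psi_{\rm CL}(y,\theta-t\mathbf 1)=-\log\big(\sigma(\theta_y-t)-\sigma(\theta_{y-1}-t)\big).$$
The logistic link $\sigma(z)=1/(1+e^{-z})$ gives proportional odds. The probit link is the Gaussian distribution function, and the complementary log-log link is $1-\exp(-e^z)$. A *Laplace link* has density $\frac c2e^{-c|z|}$ for some $c>0$. All of these are *log-concave*, meaning that $\rho$ is convex. For a log-concave link, $\psi_{\rm CL}$ is jointly convex in $(\theta,t)$ (Burridge, 1981; Pratt, 1981).

**All threshold (AT) and immediate threshold (IT).** For a convex $\varphi:\mathbb R\to[0,\infty)$, these surrogates (Rennie and Srebro, 2005) are
$$\psi_{\rm AT}(y,\alpha)=\sum_{i<y}\varphi(-\alpha_i)+\sum_{i\ge y}\varphi(\alpha_i),\qquad \psi_{\rm IT}(y,\alpha)=\varphi(-\alpha_{y-1})+\varphi(\alpha_y),$$
where terms with index $0$ or $k$ are omitted. The usual choices of $\varphi$ are the hinge $(1-z)_+$, its square, the logistic loss $\log(1+e^{-z})$ and the exponential loss $e^{-z}$.

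| Surrogate | Ratio for $k\ge3$ | Theorem |
|---|---|---|
| CL, Laplace | $R_k=1$ | 4 |
| CL, any other link | $R_k>1$ | 5 |
| CL, logistic (proportional odds) | $\sup_kR_k=2\sqrt2$ | 9 |
| CL, probit or complementary log-log | $R_k=\infty$ | 7 |
| IT, any convex $\varphi$ | $R_k\ge k/2$ | 10 |
| AT, the four usual $\varphi$ | $R_k\ge ck$ for $k\equiv1\pmod 3$ | 11 |

*Table 1: Worst-case risk of a minimizer relative to the Bayes risk.*

## 3. Consistency results for cumulative link models

We first introduce the tool behind the upper bounds. We then treat exact consistency, general log-concave links and the logistic link, in that order.

### 3.1 Deforming the latent scale

Fix $f=\theta-g\mathbf 1$ with $\mathcal A(f)<\infty$. Given $(X,Y)$, draw $T$ from the interval $(\theta_{Y-1},\theta_Y)$ with density proportional to $\sigma'(\,\cdot-g(X))$, and put $Z=T-g(X)$. This construction makes no assumption on $P$.

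The next lemma combines a change of variables with the Jensen bound that underlies the EM algorithm (Dempster et al., 1977).

**Lemma 3.** *Suppose $\rho$ is Lipschitz. Let $v:\mathbb R\to\mathbb R$ be bounded, Lipschitz and non-decreasing, and let $w=w(X)$ be bounded and measurable. Then*
$$-\mathcal E(f)\le\mathbb E\big[-\log(1+v'(T))+\rho(Z+v(T)-w)-\rho(Z)\big].$$

**Proof.** Let $\tilde f\in\mathcal F$ have thresholds $\theta_i+v(\theta_i)$ and score $g+w$. By the substitution $z\mapsto z+v(z)$, the likelihood of $(X,Y)$ under $\tilde f$ is
$$\int_{\theta_{Y-1}}^{\theta_Y}(1+v'(z))\,e^{-\rho(z+v(z)-g(X)-w)}\,dz .$$
Its ratio to the likelihood under $f$ is therefore
$$\mathbb E\big[(1+v'(T))\,e^{\rho(Z)-\rho(Z+v(T)-w)}\,\big|\,X,Y\big].$$
By Jensen's inequality, $\mathcal A(\tilde f)-\mathcal A(f)$ is at most the right-hand side of the lemma. It is also at least $-\mathcal E(f)$. ∎

When studying threshold $j$, we translate $\theta$ and $g$ together so that $\theta_j=0$, and use the three signs
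$$s=\operatorname{sgn}T,\qquad a=\operatorname{sgn}g(X),\qquad b=\operatorname{sgn}(m(X)-j).$$
They record on which side of the threshold the label, the prediction and the median lie. Thus $e_j(f)=P(s\ne a)$ and $e_j^*=P(s\ne b)$. Moreover,
$$s\ne a\quad\Longrightarrow\quad sZ\ge|T|.\tag{2}$$

### 3.2 Characterization of the consistent links

**Theorem 4 (Excess risk bound).** *For a Laplace link, every $P$, every $f\in\mathcal F$ and every $j$,*
$$e_j(f)-e_j^*\le\sqrt{10\,\mathcal E(f)}.$$
*In particular, $\mathcal L(f)-\mathcal L^*\le(k-1)\sqrt{10\,\mathcal E(f)}$.*

**Proof.** By rescaling we may take $\rho(z)=|z|+\log2$. Assume that $\mathcal A(f)<\infty$ and that $\xi=e_j(f)-e_j^*$ is positive. Put $\delta=\xi/5$ and
$$v(z)=(e^{2\delta}-1)\max\{-\delta,\min\{z,\delta\}\},\qquad w=\delta\,b\,[\![a\ne b]\!].$$
We claim that
$$|Z-w|-|Z|\le-\delta\big([\![s\ne a]\!]-[\![s\ne b]\!]\big)+2\delta\,[\![|T|<\delta]\!].$$
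If $a=b$, the left side is zero and the right side is non-negative. If $a\ne b=s$ and $|T|\ge\delta$, both sides equal $-\delta$ by (2). In the remaining cases the left side is at most $\delta$ and the right side is at least $\delta$.

Now $\log(1+v'(T))=2\delta[\![|T|<\delta]\!]$ almost surely, and $|v|\le\delta(e^{2\delta}-1)$. Lemma 3 gives
$$-\mathcal E(f)\le\delta(e^{2\delta}-1)-\delta\xi .$$
Since $\xi\le1$, we have $e^{2\xi/5}-1\le\xi/2$. Hence $\mathcal E(f)\ge\xi^2/10$. ∎

Any procedure that drives $\mathcal E$ to zero with this link thus attains the Bayes risk in the limit, however badly the model fits the conditional probabilities. Each tail of the Laplace law is memoryless, and the next proof shows that consistency forces this property.

**Theorem 5.** *Let $k\ge3$. The CL surrogate is $\mathcal F$-consistent if and only if $\sigma$ is a Laplace link.*

*If $\sigma$ is not a translate of a Laplace link, there is a distribution on two inputs, with positive conditional probabilities, for which minimizers exist and no non-decreasing function of the score of a minimizer attains the Bayes risk.*

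**Proof.** Sufficiency is Theorem 4.

If $\sigma(0)\ne1/2$, take a single input with positive class probabilities and with $u_1$ strictly between $1/2$ and $\sigma(0)$. The minimizer is $\alpha_i=\sigma^{-1}(u_i)$, and $\alpha_1$ has the wrong sign. It remains to prove the second statement.

Translating the link only translates the optimal scores, so we may assume $\sigma(0)=1/2$. If
$$\frac{\sigma'(h)}{1-\sigma(h)}=2\sigma'(0)=\frac{\sigma'(-h)}{\sigma(-h)}\qquad\text{for all }h>0,$$
then integration shows that $\sigma$ is a Laplace link. After reversing the order of the classes and reflecting the link if necessary, we may therefore assume that the first equality fails at some $h>0$.

Choose a strictly increasing $\theta$ with $\theta_{k-2}=0$ and $\theta_{k-1}=h$. Put $q_y(t)=\sigma(\theta_y-t)-\sigma(\theta_{y-1}-t)$. The function
$$\frac{q_k(t)}{q_{k-1}(t)+q_k(t)}=\frac{1-\sigma(h-t)}{1-\sigma(-t)}$$
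has a nonzero derivative at $t=0$, and so does $\Lambda=\log(q_k/q_{k-1})$. Let $p^\eta$ be $q(0)$ with mass $\eta$ moved from class $k-1$ to class $k$, where $\eta$ is small and has the sign of $\Lambda'(0)$. Then
$$\Phi_\eta(t):=A(\theta-t\mathbf 1,p^\eta)=\Phi_0(t)-\eta\Lambda(t).$$

By Gibbs' inequality, $\Phi_0$ has its unique minimum at $0$. The functions $\Phi_\eta$ are uniformly coercive, so their minimizers tend to $0$ with $\eta$. On a fixed neighborhood of $0$ the function $\eta\Lambda$ is increasing, so $\Phi_\eta(t)>\Phi_\eta(0)$ for negative $t$ in that neighborhood. Also $\Phi_\eta'(0)<0$. For small $\eta$, all minimizers of $\Phi_\eta$ are therefore positive, and by compactness they exceed some $\gamma>0$.

Obtain $p'$ from $p^\eta$ by moving a little mass from class $k-1$ to class $k-2$. If this mass is small enough, all minimizers of $t\mapsto A(\theta-t\mathbf 1,p')$ still exceed $\gamma$. Apply Lemma 2 with $p=q(\gamma)$, for which $\alpha=\theta-\gamma\mathbf 1$. For small $\varepsilon$, every minimizer has $g(x_1)>g(x_0)$. However,
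$$u_{k-2}(x_1)>\tfrac12>\sigma(-\gamma)=u_{k-2}(x_0),$$
so every Bayes predictor gives $x_1$ a strictly smaller label than $x_0$. ∎

### 3.3 The ratio of a log-concave link

Let $\sigma$ be log-concave, and let $M\in(0,\infty]$ be the Lipschitz constant of $\rho$. For almost every $z>0$, put
$$r(z)=\min\{\rho'(z),-\rho'(-z)\}.$$
This function is non-decreasing and eventually positive.

**Definition 6.** Suppose $M<\infty$. A *certificate* is a number $\lambda\ge0$ together with a Lipschitz function $V:[0,\infty)\to[0,\infty)$ such that
$$-V'(z)\ge\max\big\{MV(z),\ 1-r(z)(V(z)+\lambda)\big\}\quad\text{for almost every }z.\tag{3}$$
We set $\Gamma(\sigma)=\inf M(\lambda+2V(0))$, where the infimum is over all certificates.

**Theorem 7.** *Let $\sigma$ be a log-concave link.*

1. *If $M=\infty$, then $R_k(\psi_{\rm CL})=\infty$ for every $k\ge3$.*
2. *If $M<\infty$, then $\Gamma(\sigma)<\infty$, and $e_j(f)\le\Gamma(\sigma)\,e_j^*$ for every $k$, $P$, $j$ and every minimizer $f$.*
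3. *If $M<\infty$ and $\sigma'$ is even, then $\sup_kR_k(\psi_{\rm CL})=\Gamma(\sigma)$.*

Before the proof we need one lemma for the upper bound and two observations for the lower bounds.

**Lemma 8.** *Given a certificate, and in the notation of Section 3.1, put*
$$v(z)=\operatorname{sgn}(z)\big(V(0)-V(|z|)\big),\qquad w=\big(V(0)+\tfrac\lambda2\big)b-\tfrac\lambda2a .$$
*Then $v$ is bounded, Lipschitz and non-decreasing, and almost surely*
$$W:=v'(T)-\rho'(Z)(v(T)-w)\ \ge\ [\![s\ne a]\!]-M(\lambda+2V(0))\,[\![s\ne b]\!].$$

**Proof.** By (3), $V$ is non-increasing, which gives the properties of $v$. All the derivatives exist almost surely, since $T$ has a density given $X$. Substituting $a=s(1-2[\![s\ne a]\!])$ and $b=s(1-2[\![s\ne b]\!])$ gives
$$v(T)-w=-s\Big(V(|T|)+\lambda[\![s\ne a]\!]-(\lambda+2V(0))[\![s\ne b]\!]\Big).\tag{4}$$
As $|\rho'|\le M$, it suffices to show that
$$-V'(|T|)+s\rho'(Z)\big(V(|T|)+\lambda[\![s\ne a]\!]\big)\ge[\![s\ne a]\!].$$
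If $s=a$, this follows from $-V'\ge MV$. If $s\ne a$, then (2) and the convexity of $\rho$ give $s\rho'(Z)\ge r(|T|)$, and the second term of (3) applies. ∎

**Stationary points.** We describe a finitely supported distribution by unnormalized weights on observations $(x,y)$. Consider an observation of weight $\omega$, with score $t$, whose class is the interval $(l,l')$. Call
$$n(z)=\frac{\omega\,\sigma'(z-t)}{\sigma(l'-t)-\sigma(l-t)}$$
its *latent density*, with $n(\pm\infty)=0$. Its weighted loss has the partial derivatives
$$\partial_l=n(l),\qquad\partial_{l'}=-n(l'),\qquad\partial_t=n(l')-n(l).\tag{5}$$
By convexity, $f$ is a minimizer as soon as the total derivative in every threshold and every score vanishes. We write $H=\sigma'/(1-\sigma)$ for the hazard rate. Convexity of $\rho$ gives $\rho'\le H\le M$.

**Empty classes.** Insert $K$ classes of probability zero between classes $j$ and $j+1$, and repeat $\theta_j$ accordingly. A minimizer remains a minimizer. Indeed, merging the corresponding $K+1$ thresholds of any competitor can only enlarge the intervals of the original classes. In (1), the $j$-th term is now counted $K+1$ times.

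**Proof of Theorem 7.**

*Part 1.* By reflection we may assume that $\rho'(z)\to\infty$ as $z\to\infty$, so that $H(z)\to\infty$. Fix $\eta\in(0,1/2)$ and take three classes with thresholds $0$ and $h$, where $\eta H(h)>\sigma'(0)/\sigma(0)$. Let $x_0$ always have label 2. Let $x_1$ have label 1 with probability $1-\eta$ and label 3 otherwise. Give each point an optimal score for these thresholds.

By (5), the derivative in the second threshold is negative for $x_0$ and positive for $x_1$. Choose their masses so that the two cancel. The derivative in the first threshold then vanishes by translation invariance, so we have a minimizer.

At $t=0$, the conditional surrogate risk of $x_1$ has derivative $(1-\eta)\sigma'(0)/\sigma(0)-\eta H(h)<0$. Its score is therefore positive, and label 1 is not predicted. After inserting $k-3$ empty classes, we get
$$\mathcal L(f)\ge(1-\eta)P(X=x_1),\qquad\mathcal L^*\le(k-1)\eta\, P(X=x_1).$$
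Letting $\eta\to0$ proves the claim.

*Part 2.* Choose $z_0$ with $r(z_0)>0$. The pair
$$\lambda=1/r(z_0),\qquad V(z)=(\lambda+1/M)\big(e^{M(z_0-z)_+}-1\big)$$
is a certificate, since $-V'=1+M(V+\lambda)$ below $z_0$ and $r\lambda\ge1$ above $z_0$. Hence $\Gamma(\sigma)<\infty$.

Now take any certificate and any minimizer $f$. Apply Lemma 3 to $\varepsilon v$ and $\varepsilon w$, with $v$ and $w$ as in Lemma 8. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Dominated convergence gives $\mathbb EW\le0$, and Lemma 8 gives $e_j(f)\le M(\lambda+2V(0))e_j^*$.

*Part 3.* By Part 2 and (1), only the lower bound remains. Here $r=\rho'\in[0,M]$ on $(0,\infty)$, and both $r$ and $H$ tend to $M$ at infinity. We view (3) as the Bellman inequality of a control problem, and then turn controls into distributions.

*Step 1: the control problem.* Let $z\ge0$, and let $E\subset[z,\infty)$ be a finite union of bounded intervals. Define a continuous function $n$ on $[z,\infty)$ by
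$$n(z)=1,\qquad n'=-rn\ \text{ on }E,\qquad n'=Mn\ \text{ off }E.$$
For $\lambda\ge0$, put $V_\lambda(z)=\sup_E\int_E(1-\lambda r)n$, which is non-negative. We claim that $(\lambda,V_\lambda)$ is a certificate whenever $V_\lambda(0)<\infty$.

Considering sets $E$ that avoid $(z,z+h)$, and sets that contain it, gives
$$V_\lambda(z)\ge e^{Mh}V_\lambda(z+h),\qquad(\sigma'V_\lambda)(z)\ge\int_z^{z+h}(1-\lambda r)\sigma'+(\sigma'V_\lambda)(z+h).$$
For every $E$ we have $n\le e^{Mh}$ on $[z,z+h]$, so also $V_\lambda(z)\le e^{Mh}(h+V_\lambda(z+h))$. Hence $V_\lambda$ is non-increasing and Lipschitz. Letting $h\downarrow0$ in the two displayed inequalities gives (3).

*Step 2: duality.* For $z=0$, put $G(E)=\int_En$ and $B(E)=\int_Ern$. Let $\mathcal K$ be the convex hull of the pairs $(G(E),B(E))$. It contains $(0,0)$. Set
$$G^*=\sup\{G:(G,B)\in\mathcal K,\ B<\tfrac12\}.$$
If $G^*$ is finite, separate $\mathcal K$ from the open quadrant $\{G>G^*,\ B<1/2\}$. This gives $\mu,\lambda\ge0$, not both zero, such that $\mu G-\lambda B\le\mu G^*-\lambda/2$ on $\mathcal K$. Evaluating at $(0,0)$ shows that $\mu>0$, so we may take $\mu=1$. Then $V_\lambda(0)\le G^*-\lambda/2$, and Step 1 gives
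$$\Gamma(\sigma)\le2MG^*.$$
This is trivially true if $G^*=\infty$. It now suffices to prove that $\sup_kR_k\ge2MG$ for each $(G,B)\in\mathcal K$ with $B<1/2$.

*Step 3: construction of a minimizer.* Write $(G,B)$ as a convex combination coming from finitely many sets $E$. Let $0=z_0<\dots<z_N$ contain all their endpoints. Take a small $\gamma>0$ and a large $D>z_N$, and use the thresholds $0,\pm z_1,\dots,\pm z_N,\pm D$. We name classes by their intervals.

Fix one of the sets $E$. Put $t_i=-\gamma$ if $(z_{i-1},z_i)\subset E$, and $t_i=D$ otherwise. Let $\tilde n$ be the continuous function on $[0,z_N]$ with $\tilde n(0)=1$ that is proportional to $\sigma'(\,\cdot-t_i)$ on each $(z_{i-1},z_i)$. As $\gamma\to0$ and $D\to\infty$, it converges uniformly to $n$. Put $d_i=\tilde n(z_i)-\tilde n(z_{i-1})$. We create the following points.

- For each $i$, a point with score $t_i$. Its *main* observation has class $(z_{i-1},z_i)$ and latent density $\tilde n$, that is, weight $\int_{z_{i-1}}^{z_i}\tilde n$.
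  - If $t_i=-\gamma$, then $d_i\le0$. We give the point a second observation, of class $(-\infty,-D)$ and weight $|d_i|/H(D-\gamma)$.
  - If $t_i=D$, then $d_i\ge0$. The second observation has class $(D,\infty)$ and weight $d_i/H(0)$.
- A point with score $(z_N+D)/2$ and one observation, of class $(z_N,D)$. Its weight makes its latent density equal to $\tilde n(z_N)$ at both ends.
- The mirror images of all these points under $z\mapsto-z$.

By (5), the derivatives in all scores vanish. So do the derivatives in the thresholds $0,\pm z_1,\dots,\pm z_N$, because the latent densities match there. Put
$$\tilde B=\sum_{i:\,t_i=-\gamma}|d_i|,\qquad U=\sum_{i:\,t_i=D}d_i,\qquad\tilde G=\int_E\tilde n .$$
Then $\tilde n(z_N)=1-\tilde B+U$. The derivative in the threshold $D$ is therefore
$$-\tilde n(z_N)+U+\tilde B=2\tilde B-1,$$
where the term $\tilde B$ comes from the mirrored points. The derivative in $-D$ is its opposite.

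Do this for each set $E$ on disjoint sets of points, and combine the weights with the convex coefficients. Let $\tilde G$ and $\tilde B$ now denote the averaged quantities. They tend to $G$ and $B$, so eventually $\tilde B<1/2$. Add a last point with score $0$ and weight $(1-2\tilde B)/H(D)$ on each of the two extreme classes. All derivatives now vanish, so we have a minimizer.

*Step 4: its risk.* At the threshold $0$, the minimizer errs on the main observation of every point with score $\pm\gamma$. These have total weight $2\tilde G$. Compare this with the rule that follows the side of each point's main or only observation, and either side at the last point. It errs with total weight
$$\frac{2\tilde B}{H(D-\gamma)}+\frac{1-2\tilde B}{H(D)}\longrightarrow\frac1M .$$
Insert $K$ empty classes at the threshold $0$. Letting $K\to\infty$, and then $\gamma\to0$ and $D\to\infty$, gives $\sup_kR_k\ge2MG$. ∎

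Part 1 covers the probit link, where $\rho'(z)=z$, and the complementary log-log link, where $\rho'(z)=e^z-1$.

### 3.4 Proportional odds

**Theorem 9.** *For the logistic link, every $k$, every $P$, every $f\in\mathcal F$ and every $j$,*
$$e_j(f)\le2\sqrt2\,e_j^*+\sqrt{10\,\mathcal E(f)}.$$
*Consequently,*
$$\mathcal L(f)\le2\sqrt2\,\mathcal L^*+(k-1)\sqrt{10\,\mathcal E(f)}.$$
*The constant is optimal: $\sup_kR_k(\psi_{\rm CL})=2\sqrt2$.*

**Proof.** Here $\rho'(z)=\tanh(z/2)$, $M=1$ and $\rho''\le1/2$. Define $\delta>0$ by $\cosh\delta=3$, so that $\sinh\delta=2\sqrt2$ and $\tanh(\delta/2)=1/\sqrt2$. Put
$$\lambda=\sqrt2,\qquad V(z)=\frac{\cosh((\delta-z)_+)-1}{2\sqrt2}.$$

We check (3). The inequality $-V'\ge V$ holds because $\sinh x\ge\cosh x-1$ for $x\ge0$. For $z>\delta$ we have $V=0$ and $r\lambda\ge1$. For $z<\delta$, the identity
$$\tanh(z/2)\big(\cosh(\delta-z)+\cosh\delta\big)=\sinh\delta-\sinh(\delta-z),$$
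divided by $2\sqrt2$, reads $r(V+\lambda)=1+V'$. So $(\lambda,V)$ is a certificate, and $\lambda+2V(0)=2\sqrt2$.

Assume $\mathcal A(f)<\infty$, and take $v$, $w$ and $W$ from Lemma 8. We have $0\le v'\le1$, and $|v(T)-w|\le2\sqrt2$ by (4). Apply Lemma 3 to $\varepsilon v$ and $\varepsilon w$. Using $\rho''\le1/2$ and $-\log(1+x)\le-x+x^2/2$ for $x\ge0$, we get for every $\varepsilon>0$
$$-\mathcal E(f)\le-\varepsilon\,\mathbb EW+\tfrac12\varepsilon^2+2\varepsilon^2 .$$
Optimizing over $\varepsilon$ gives $\mathbb EW\le\sqrt{10\,\mathcal E(f)}$. Lemma 8 and (1) give the two bounds.

For optimality, take any certificate. By (3), $-(\sigma'V)'\ge\sigma'+\lambda\sigma''$. Integrate this over $[0,\delta]$, using $\sigma'(0)=1/4$, $\sigma'(\delta)=1/8$ and $\sigma(\delta)-1/2=1/(2\sqrt2)$. Since $V(\delta)\ge0$,
$$\frac{V(0)}4\ge\frac1{2\sqrt2}-\frac\lambda8 .$$
Hence $\lambda+2V(0)\ge2\sqrt2$. Thus $\Gamma(\sigma)=2\sqrt2$, and Theorem 7 concludes the proof. ∎

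**Example.** The bound is approached by the construction of Step 3 with a single interval $E$ slightly shorter than $(0,\delta)$. There are six non-empty classes. At one input, about 74% of the labels lie in the third of them and the rest lie in the sixth. The fitted model predicts the fourth.

## 4. All threshold and immediate threshold surrogates

Suppose that $\varphi$ is differentiable at $0$ with $\varphi'(0)<0$. In the relaxed model, AT is then consistent for the absolute error and IT for the 0-1 loss (Pedregosa et al., 2017). Both statements fail when the thresholds are shared.

**Theorem 10.** *For every convex $\varphi$ and every $k\ge3$, $R_k(\psi_{\rm IT})\ge k/2$. A minimizer can also have $k-1$ times the optimal 0-1 risk.*

**Proof.** Let $Y$ be uniform, and let $X$ reveal $Y$ except that labels $1$ and $k$ share the same input. For any $f\in\mathcal F$, the quantity $k\mathcal A(f)$ is a sum of $2(k-1)$ values of $\varphi$. Their arguments add up to
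$$\sum_{y=2}^{k-1}(\theta_y-\theta_{y-1})+\theta_1-\theta_{k-1}=0 .$$
By Jensen's inequality, $f=0$ is a minimizer, and it is the only one if $\varphi$ is strictly convex. It always predicts label 1. Its absolute risk is $(k-1)/2$, whereas $\mathcal L^*=(k-1)/k$. Its 0-1 risk is $(k-1)/k$, whereas the optimum is $1/k$. ∎

The proportional odds loss equals the logistic IT loss plus the term $-\log(1-e^{-(\theta_y-\theta_{y-1})})$. This term does not involve the score, yet it lowers the ratio from at least $k/2$ to at most $2\sqrt2$.

**Theorem 11.** *Let $k\ge3$, and let $\varphi\ge0$ be convex and differentiable at $0$ with $\varphi'(0)<0$.*

1. *The AT surrogate is not $\mathcal F$-consistent.*
2. *For the hinge, squared hinge, logistic and exponential losses, $R_k(\psi_{\rm AT})\ge ck$ whenever $k\equiv1\pmod3$, where $c>0$ is an absolute constant.*
3. *For the hinge and logistic losses, $R_k(\psi_{\rm AT})\le2k$.*

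**Proof.**

*Part 1.* Put $\Psi(\beta,q)=q\varphi(\beta)+(1-q)\varphi(-\beta)$, so that $A(\alpha,p)=\sum_i\Psi(\alpha_i,u_i)$, where $u_i=p_1+\dots+p_i$. For $q\in(0,1)$, the function $\Psi(\cdot,q)$ is coercive. If it is constant on an interval, then $q\varphi'(\beta)=(1-q)\varphi'(-\beta)$ almost everywhere there. One of these two slopes is nonzero, so the interval determines $q$. Hence $\Psi(\cdot,q)$ has a unique minimizer for all but countably many $q$. Fix such a $q$, and let $p=(q,0,\dots,0,1-q)$. The unique minimizer of $A(\cdot,p)$ is a multiple of $\mathbf 1$.

Choose $p'$ with positive entries and $p'_2>1/2$, such that the average $\bar u$ of its $k-1$ cumulative probabilities differs from $1/2$. By Lemma 2, every limit point of $f_\varepsilon(x_1)$ is $\beta\mathbf 1$ for a minimizer $\beta$ of $\Psi(\cdot,\bar u)$. This function has derivative $(2\bar u-1)\varphi'(0)\ne0$ at zero, so $\beta\ne0$. For small $\varepsilon$, the prediction at $x_1$ is therefore $1$ or $k$, while the only median is $2$.

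*Part 2.* We fix the thresholds and the scores, and then obtain the weights of the points from a Markov chain. Below, $c$ and $C$ are positive absolute constants that may change from line to line. Since $R_k\ge1$, we may assume that $k=3N+1$ is large.

Take the thresholds $2.02\,\ell+\{0,\,0.02,\,0.04\}$ for $\ell=0,\dots,N-1$. The classes $2,\dots,k-1$ are either *narrow*, of width $0.02$, or *wide*, of width $1.98$. Write $\kappa=-\varphi'$. This function is non-negative, non-increasing, and at most $3e^{-z}$ for $z\ge0$.

For $2\le y\le k-1$, let the point $x_y$ always have label $y$, and let its score $t_y$ minimize $t\mapsto\psi_{\rm AT}(y,\theta-t\mathbf 1)$. For the two hinge losses and a wide class, we take $t_y$ to be the midpoint of the class. Define
$$J_y(i)=\begin{cases}\kappa(\theta_i-t_y),&y\le i\le k-1,\\-\kappa(t_y-\theta_i),&1\le i<y,\end{cases}\qquad J_y(0)=J_y(k)=0 .$$
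Then $-J_y$ is a subgradient of the loss in $\alpha$, and optimality of $t_y$ means that $\sum_iJ_y(i)=0$. At the kink of the hinge, we choose the subgradients so that this holds. The exponential decay of $\kappa$ gives $|t_y-\theta_y|\le C$, and hence
$$|J_y(i)|\le C,\qquad\sum_iiJ_y(i)=\sum_i(i-y)J_y(i)\le C.\tag{6}$$

Every narrow class is mispredicted. Indeed, if $y$ is the first narrow class of a group, the slope of its loss at $t=\theta_{y-1}$ is at least
$$\kappa(0.02)+\kappa(0.04)-\kappa(0)-3\sum_{\ell\ge0}\kappa(1.98+2\ell).$$
The sum vanishes for the two hinge losses, and the expression is then positive. It exceeds $0.05$ for the logistic loss and $0.4$ for the exponential loss. So $t_y<\theta_{y-1}$. Symmetrically, $t_y>\theta_y$ for the second narrow class.

Add a point $x_0$ of weight 1, whose label is uniform on $\{1,k\}$ and whose score is $t_0=(\theta_1+\theta_{k-1})/2$. Its negative subgradient is
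$$J_0(i)=\tfrac12\big(\kappa(\theta_i-t_0)-\kappa(t_0-\theta_i)\big),\qquad1\le i\le k-1 .$$
This sequence is non-increasing and satisfies $J_0(k-i)=-J_0(i)$. Also $J_0(i)\le-\kappa(0)/4$ once $\theta_i-t_0\ge C$. Thus
$$\sum_iJ_0(i)=0,\qquad\sum_iiJ_0(i)\le-ck^2.\tag{7}$$

Put $Q(y,y')=J_y(y'-1)-J_y(y')$. The off-diagonal entries of $Q$ are non-negative and its rows sum to zero. So $Q$ generates a continuous-time Markov chain on $\{1,\dots,k\}$, which we absorb at $1$ and $k$. Its drift is $\sum_{y'}y'Q(y,y')=\sum_iJ_y(i)=0$. For wide $y$,
$$Q(y,y+1)=\kappa(\theta_y-t_y)-\kappa(\theta_y-t_y+0.02)\ge c.\tag{8}$$
For the hinge losses this holds because $\theta_y-t_y=0.99$. For the other two it holds because $\kappa$ is continuous and strictly decreasing and $|\theta_y-t_y|\le C$. A narrow state has jump rate at least $\kappa(0)$, since it is mispredicted. By zero drift, the chain can move to the right from every non-absorbing state, so absorption is certain.

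Start the chain from the non-negative measure $\nu(y)=J_0(y-1)-J_0(y)$ on $\{2,\dots,k-1\}$. Let $\pi_y$ be the expected time it spends at $y$, and give $x_y$ the weight $\pi_y$. These weights satisfy the balance equations
$$\nu(y')+\sum_y\pi_yQ(y,y')=0,\qquad2\le y'\le k-1.\tag{9}$$
They say that $J=J_0+\sum_y\pi_yJ_y$ is constant on $\{1,\dots,k-1\}$. As $J$ sums to zero, it vanishes. The thresholds and the scores are thus stationary, and by convexity they form a minimizer.

From $\sum_iiJ(i)=0$, (6) and (7), we get $\sum_y\pi_y\ge ck^2$. Summing (9) over narrow $y'$ and using (6) and (8) gives
$$C\sum_{y\text{ narrow}}\pi_y\ \ge\ c\sum_{y\text{ wide}}\pi_y .$$
The mispredicted points therefore have total weight at least $ck^2$. The unnormalized Bayes risk comes from $x_0$ alone and equals $(k-1)/2$. This proves Part 2.

*Part 3.* For the hinge loss, $\mathcal L\le\mathcal A$. The thresholds $\theta_i=2i+1$ and the score $2m(x)$ incur the surrogate loss $d(d+1)\le kd$, where $d=|Y-m(X)|$. So every minimizer has $\mathcal L(f)\le k\mathcal L^*$.

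For the logistic loss, let $f$ be a minimizer and $\sigma$ the logistic link. Given $X$, let $Y'$ and $Y''$ be independent with cumulative probabilities $\sigma(f_i(X))$. The derivative of the conditional surrogate risk in $\alpha_i$ is $\sigma(\alpha_i)-u_i$. Optimality of the score therefore says that $Y$ and $Y'$ have the same conditional mean $\mu(X)$. Optimality along the feasible direction $\theta_i\mapsto\theta_i+\varepsilon i$ then gives $\mathbb EY'^2\le\mathbb EY^2$. Hence
$$\mathbb E\operatorname{Var}(Y'\mid X)\le\mathbb E\operatorname{Var}(Y\mid X)\le\mathbb E(Y-m(X))^2\le(k-1)\mathcal L^*.$$
The prediction $\hat y$ is a conditional median of $Y'$, and the labels are integers. So
$$\mathbb E|\mu-\hat y|\le\mathbb E|Y'-\hat y|\le\mathbb E|Y'-Y''|\le\mathbb E(Y'-Y'')^2\le2(k-1)\mathcal L^*.$$
Finally, $\mathbb E|Y-\mu|\le\mathbb E|Y-m|+\mathbb E|m-\mu|\le2\mathcal L^*$. Adding the two bounds gives $\mathcal L(f)\le2k\mathcal L^*$. ∎

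## 5. Conclusions

We have determined which of the CL, AT and IT surrogates remain consistent for the absolute error when the score and the thresholds are shared. Only the cumulative link model with a Laplace link does. It is convex, it learns its thresholds, and it satisfies an excess risk bound for every distribution.

The inconsistent surrogates differ widely. Proportional odds stays within a factor $2\sqrt2$ of the Bayes risk, with no assumption that the odds are proportional. The usual AT and IT surrogates can lose a factor of order $k$, and the probit model can lose an arbitrary factor with three classes.

The exact ratio of proportional odds for each fixed $k$ remains open. So do the exact constants for asymmetric log-concave links with Lipschitz log-density, and the finiteness of the ratio for heavy-tailed links such as the Cauchy link.
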